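# A First-Order Proof of the Regret Bound for Exp3-based Client Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** E3CS is a bandit scheme of Huang et al. that selects $k$ of $K$ volatile clients in each round of federated learning, while giving every client a selection probability of at least $\sigma_t$. Their main theorem bounds its regret by $\eta\sum_t(k-K\sigma_t)+(K/\eta)\ln K$. We give a short proof of this bound in which the only analytic tool is $1+z\le e^z$. It needs no quadratic expansion, second moment, AM–GM inequality or Bregman projection. The printed statement requires correction, and we show by counterexamples that it is false if the benchmark allocation changes freely between rounds or if the quota is too small. Against the best fixed allocation, we prove the bound with its original constants for every quota schedule. The algorithm is unchanged when $\sigma_t\ge \eta k/((1+\eta)K)$, and smaller quotas are raised to this value at no cost in the bound.

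## I. Introduction

### A. Background

A federated learning server can invite only a few clients to each round, and an invited client may fail to return its model. Favoring reliable clients yields more returned models but neglects the data of the others. Huang et al. [1] balance these concerns with Exp3-based Client Selection (E3CS). It reserves a *fairness quota* of probability for each client and distributes the remainder by exponential weights. Their Theorem 1 bounds the resulting regret.

### B. Motivations

The proof in [1] follows the analysis of Exp3.M [3]. Starting from nine preliminary facts, it expands the exponential to second order, bounds the second moment of the reward estimates, and applies the weighted AM–GM inequality. We ask how much of this is needed.

There is also a question of validity. Fact 8 of [1] assumes that the reward estimates are below $1$, whereas a successful client selected with probability $p$ has estimate $1/p\ge1$. In addition, the benchmark allocation carries a time index but is treated as constant in the proof. Both points affect the truth of the theorem, so any proof must first settle its statement.

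### C. Contributions

- We prove the regret bound by a first-order argument. The idea is to remove at most $\eta(k-K\sigma_t)$ of probability from the benchmark in round $t$. Against this reduced benchmark, the estimated regret is at most $(K/\eta)\ln K$ on every sample path. Restoring the removed probability gives the other term.
- The same argument covers all quota schedules, including $\sigma_t=0$, once a floor is placed under the quota used by the algorithm. The benchmark keeps the original quota, and the constants are those of [1].
- We show that the literal statement cannot be proved. The benchmark cannot vary freely, and the floor cannot be lowered by more than a logarithmic factor.

## II. Related Works

### A. Exponential Weights with Multiple Plays

Auer et al. [2] introduced Exp3. We take from them the importance-weighted estimates, uniform exploration, and the comparison of a single weight with the total weight.

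The closest earlier analysis is that of Uchiya et al. [3]. Their algorithm Exp3.M handles multiple plays by capping and freezing large weights. The observation that capped arms contribute no regret is theirs. Their proof uses a quadratic bound on the exponential, an estimate of the resulting squared terms, and AM–GM. Ours dispenses with all three.

Another approach uses Bregman projections [4], [5]. It is more general, but it requires the projection machinery and a second-order estimate, and it concerns a different update.

### B. Exploration and the Second-Order Term

For a single play, Audibert and Bubeck [6] obtain a bound for Exp3 in which one term pays for both exploration and the curvature of the exponential. They derive it from a general theory of implicitly normalized forecasters. A similar saving appears here through one comparison of fractions.

Rational bounds on the exponential and the logarithm have also been used before. Neu [7] uses one to analyze implicit exploration. Zhang et al. [8, Appendix A.4] apply $e^{-z}\le1/(1+z)$ to loss-based Exp3, while retaining a second-order term. Neu also records the belief that reward-based estimates need explicit exploration, and our first counterexample makes this concrete for E3CS.

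## III. Problem Formulation

**Volatile clients.** There are $K$ clients and $T$ rounds. The status $x_{i,t}\in\{0,1\}$ indicates whether client $i$ would succeed in round $t$. It may depend on earlier rounds, but it is fixed before the current selection. The server selects a set $A_t$ of $k$ clients, where $1\le k<K$, and observes their statuses.

**Fairness constraint.** Quotas $\sigma_t\in[0,k/K]$ are given. In round $t$ the server chooses probabilities with $\sigma_t\le p_{i,t}\le1$ and $\sum_i p_{i,t}=k$.

**Stochastic selection.** Let $\mathbb E_t$ denote expectation given the earlier rounds and the current statuses. As in [1], we assume
$$\mathbb E_t\big[\mathbb I_{\{i\in A_t\}}\big]=p_{i,t}. \tag{1}$$
Systematic sampling [9] achieves this. Partition $[0,k)$ into half-open intervals of lengths $p_{i,t}$, draw $U$ uniformly from $[0,1)$, and select the intervals containing $U,U+1,\dots,U+k-1$.

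The sequential multinomial sampler suggested in [1] does not satisfy (1) in general. For $k=2$ and probabilities $(1,\frac12,\frac12)$, it omits the first client with probability $1/6$.

**Objective.** The server maximizes the expected number of returned models, called the cumulative effective participation. By (1), it equals $\mathbb E\sum_{t,i}p_{i,t}x_{i,t}$.

## IV. Solution and Algorithms

### A. E3CS with a Quota Floor

Given a learning rate $\eta>0$, define the working quota $s_t$ and the step size $a_t$ by
$$\underline\sigma=\frac{\eta}{1+\eta}\cdot\frac kK,\qquad s_t=\max\{\sigma_t,\underline\sigma\},\qquad a_t=\frac{\eta}{K}(k-Ks_t). \tag{2}$$
We run the E3CS rules of [1] with quota $s_t$. Start with $w_{i,1}=1$ and write $W_t=\sum_iw_{i,t}$.

**Probability allocation.** Set
$$p_{i,t}=s_t+(k-Ks_t)\frac{\min\{w_{i,t},c_t\}}{\sum_j\min\{w_{j,t},c_t\}}. \tag{3}$$
The cap is $c_t=\max_jw_{j,t}$ if this makes every probability at most $1$. Otherwise it is lowered until the largest probability equals $1$. Such a value exists by continuity, since the cap $\min_jw_{j,t}$ makes every probability $k/K<1$. In the notation of [1], the lowered cap is $(1-s_t)\alpha_t$.

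Let $S_t=\{i:w_{i,t}>c_t\}$. Clients in $S_t$ have the largest probability, and the denominator in (3) is at most $W_t$. Hence
$$p_{i,t}=1\quad(i\in S_t),\qquad\quad a_t\frac{w_{i,t}}{W_t}\le\frac\eta K(p_{i,t}-s_t)\quad(i\notin S_t). \tag{4}$$

**Weight update.** After drawing $A_t$, set
$$y_{i,t}=\frac{\mathbb I_{\{i\in A_t\setminus S_t\}}}{p_{i,t}}\,x_{i,t},\qquad w_{i,t+1}=w_{i,t}\,e^{a_ty_{i,t}}. \tag{5}$$
Thus $y_{i,t}$ is the estimator of [1] for an uncapped client and is zero for a capped one.

### B. Theoretical Regret Guarantee

**Definition 1 (Benchmark).** A probability vector $q=(q_1,\dots,q_K)$ is *feasible* if
$$p^*_{i,t}=\sigma_t+(k-K\sigma_t)q_i$$
is at most $1$ for all $i$ and $t$.

**Definition 2 (Regret).** The regret is
$$R_T=\max_{q\text{ feasible}}\ \mathbb E\sum_{t=1}^T\sum_{i=1}^K(p^*_{i,t}-p_{i,t})\,x_{i,t}.$$

These are the definitions of [1], with $q$ held constant as it is in the proof there. The benchmark uses $\sigma_t$ even when $s_t>\sigma_t$.

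**Theorem 1 (Upper bound of regret).** *For every $\eta>0$ and all quotas $\sigma_t\in[0,k/K]$, the scheme of Section IV-A satisfies the fairness constraint and*
$$R_T\le\eta\sum_{t=1}^T(k-K\sigma_t)+\frac K\eta\ln K. \tag{6}$$
*If the sum is positive and $\eta=\sqrt{K\ln K/\sum_t(k-K\sigma_t)}$, then*
$$R_T\le2\sqrt{\sum_{t=1}^TK(k-K\sigma_t)\ln K}. \tag{7}$$
*If the sum is zero, then $R_T=0$.*

*Proof.* See Appendix A. ∎

The next result shows why the printed statement had to be corrected.

**Proposition 1 (Need for the corrections).** *Let $K=2$, $k=1$ and $\sigma_t=\sigma$ for all $t$.*

*(a) Suppose $0<\eta<1$, $T$ is a multiple of $4$, and $\sigma\le1/(16T)$. On some fixed status sequence, E3CS without the floor has*
$$R_T\ge 3T/8-T^2e^{-\eta T/64}.$$

*(b) If $q$ may change freely between rounds, every algorithm has regret at least $(\frac12-\sigma)T$ on some fixed status sequence.*

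*Proof.* See Appendix B. ∎

*Remark (Size of the floor).* With $\sigma=0$ and the tuned rate $\eta=\sqrt{2\ln2/T}$, part (a) gives $R_T\ge3T/8-o(1)$. So (7) fails without the floor. Next let $\eta\to0$, and let $T$ be the least multiple of $4$ above $128\ln(1/\eta)/\eta$. Part (a) gives $R_T\ge(3/8-o(1))T$, while the right side of (6) is $o(T)$. Thus (6) fails even for a quota of order $\eta/\ln(1/\eta)$, whereas our floor has order $\eta$.

*Remark (Relation to Exp3.M).* When all $\sigma_t=0$, the scheme is Exp3.M with exploration rate $\eta/(1+\eta)$. Feasibility then means $q_j\le1/k$, so concavity gives $\sum_jq_j\ln w_{j,T+1}\le\ln(W_{T+1}/k)$. Using this when averaging (10) below replaces $\ln K$ by $\ln(K/k)$. The tuned bound becomes $2\sqrt{TKk\ln(K/k)}$, where [3] has the constant $2.63$. Theorem 1 does not need this refinement.

## V. Conclusion and Future Prospect

The regret bound of E3CS follows from a linear bound on the growth of each weight. Its first term is the probability removed from the benchmark, and its second comes from the initial total weight. The argument needs a working quota at least as large as the step size, and enforcing this leaves the bound unchanged. We have not determined whether the logarithmic gap between this requirement and our counterexample can be closed.

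## References

[1] T. Huang, W. Lin, L. Shen, K. Li, and A. Y. Zomaya, "Stochastic client selection for federated learning with volatile clients," arXiv:2011.08756, revised version.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, pp. 48–77, 2002.

[3] T. Uchiya, A. Nakamura, and M. Kudo, "Algorithms for adversarial bandit problems with multiple plays," in *Proc. ALT*, LNCS 6331, pp. 375–389, 2010.

[4] S. Kale, L. Reyzin, and R. E. Schapire, "Non-stochastic bandit slate problems," in *Proc. NIPS*, 2010.

[5] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Minimax policies for combinatorial prediction games," in *Proc. COLT*, 2011.

[6] J.-Y. Audibert and S. Bubeck, "Regret bounds and minimax policies under partial monitoring," *J. Mach. Learn. Res.*, vol. 11, pp. 2785–2836, 2010.

[7] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," in *Proc. NIPS*, 2015.

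[8] M. Zhang, Y. Zhang, H. Luo, and P. Mineiro, "Near-optimal first-order regret for bandits with feedback graphs," arXiv:2610.40861, 2026.

[9] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, pp. 333–354, 1949.

## Appendix A: Proof of Regret

Fairness holds because $p_{i,t}\ge s_t\ge\sigma_t$. Put $b_t=s_t-a_t=(1+\eta)(s_t-\underline\sigma)$. Either $s_t=\sigma_t$ or $b_t=0$, so
$$0\le b_t\le\sigma_t\le s_t. \tag{8}$$

### A. Growth of One Weight

We claim that
$$\frac{w_{i,t+1}-w_{i,t}}{W_t}\le\frac\eta K\,(p_{i,t}-b_t)\,y_{i,t}. \tag{9}$$
Both sides vanish if $y_{i,t}=0$. Otherwise $i\notin S_t$ and, dropping indices, $y=1/p$. We have $p>s\ge a$ if $a>0$, and $p=k/K$ if $a=0$. Hence $e^{-a/p}\ge1-a/p>0$, which gives $e^{a/p}-1\le a/(p-a)$. By (4),
$$\frac wW\big(e^{a/p}-1\big)\le\frac\eta K\cdot\frac{p-s}{p-a}\le\frac\eta K\cdot\frac{p-s+a}{p}.$$
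The last step adds $a\ge0$ to the numerator and denominator of a fraction in $[0,1]$. This is (9).

### B. Growth of the Total Weight

Sum (9) over $i$ and $t$, using $\ln(W_{t+1}/W_t)\le(W_{t+1}-W_t)/W_t$ and $W_1=K$. For every client $j$,
$$\sum_ta_ty_{j,t}=\ln w_{j,T+1}\le\ln W_{T+1}\le\ln K+\frac\eta K\sum_{t,i}(p_{i,t}-b_t)\,y_{i,t}. \tag{10}$$
Fix a feasible $q$, multiply by $Kq_j/\eta$, and sum over $j$. On every sample path,
$$\sum_{t,i}(r_{i,t}-p_{i,t})\,y_{i,t}\le\frac K\eta\ln K,\qquad\text{where } r_{i,t}=b_t+(k-Ks_t)q_i. \tag{11}$$

### C. Restoring the Benchmark

By (8), $r_{i,t}\le p^*_{i,t}$ for every $i$, and the total difference is
$$\sum_i(p^*_{i,t}-r_{i,t})=Ka_t\le\eta(k-K\sigma_t).$$
Capped clients have $p_{i,t}=1\ge p^*_{i,t}$, so their terms in the regret may be dropped. Since $0\le x_{i,t}\le1$,
$$\sum_i(p^*_{i,t}-p_{i,t})\,x_{i,t}\le\eta(k-K\sigma_t)+\sum_{i\notin S_t}(r_{i,t}-p_{i,t})\,x_{i,t}.$$
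By (1) and (5), the last sum equals $\mathbb E_t\sum_i(r_{i,t}-p_{i,t})y_{i,t}$. Summing over $t$, taking expectations and applying (11) proves (6).

Substituting the tuned $\eta$ gives (7). If every $\sigma_t=k/K$, then $p_{i,t}=p^*_{i,t}=k/K$ and $R_T=0$. ∎

## Appendix B: Counterexamples

This appendix proves Proposition 1 and is not used in the proof of Theorem 1.

### A. A Small Quota

Let only client 1 succeed in the first $n=T/4$ rounds, and only client 2 afterwards. Without the floor, the step size is $a=\eta(1-2\sigma)/2\in[\eta/4,1]$. No capping occurs, because $k=1$.

Put $Z_t=w_{2,t}/w_{1,t}$. In the first phase $Z_t\le1$, so client 1 is selected with probability at least $1/2$. Selecting it multiplies $Z_t$ by at most $e^{-a}\le1-a/2$, and selecting client 2 changes nothing. Therefore
$$\mathbb E Z_{n+1}\le(1-a/4)^n\le e^{-\eta T/64}.$$

In the second phase, the weights stay fixed until client 2 is first selected. Until then, its probability in each round is at most $\sigma+Z_{n+1}$. By a union bound, it is selected at some point in this phase with probability at most $T(\sigma+e^{-\eta T/64})$. The expected number of returned models is thus at most $T/4+T^2(\sigma+e^{-\eta T/64})$.

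The benchmark $q=(0,1)$ earns at least $3(1-\sigma)T/4$. Hence
$$R_T\ge\frac T2-2T^2\sigma-T^2e^{-\eta T/64}\ge\frac{3T}8-T^2e^{-\eta T/64}.$$

### B. A Freely Varying Benchmark

In each round, let an independent fair coin choose the only successful client. Every algorithm earns $T/2$ in expectation. A benchmark that puts all of $q$ on the successful client in each round earns $(1-\sigma)T$. The regret averaged over the coins is $(\frac12-\sigma)T$, so some fixed sequence gives at least this much. ∎
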